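\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\jap}{\langle\xi\rangle}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title[Gaussian Relaxation of Rough Objectives]{Gaussian Relaxation of Rough Objectives: Barriers, Repulsion, and a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The derivative-free algorithm of Gomes and Gomes follows the gradient flow of a Gaussian average of the objective, in both the mean and the spread. We ask whether this flow can find a minimizer, even a local one, when the objective is rough. For Gaussian random objectives of Mat\'ern smoothness $\nu$, in any dimension, it can if and only if $\nu\geq2$. If $\nu<2$, almost surely every local minimizer has an empty basin: a trajectory that starts at a small distance $\rho$ from it never comes closer than $\rho^{1+o(1)}$. This holds for all learning rates, and also for natural gradient flows and Gaussian continuation. If $\nu\geq2$, every local minimizer attracts a neighborhood, and at $\nu=2$ the convergence is faster than any exponential. The proofs rest on a pattern theorem and a repulsion estimate for a Gaussian field seen from its minimizer.
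\end{abstract}

\maketitle

\section{Introduction}

Derivative-free methods are often recommended for objectives that are not smooth. Many of them replace the objective with its average against a Gaussian and then let the mean and the spread of that Gaussian descend. The average is smooth whatever the objective, so roughness appears to be harmless. However, the proofs that these methods find minimizers usually assume a well-behaved objective near the minimizer.

In this paper, we determine how much smoothness is needed when the objective is drawn from the Mat\'ern family, the usual model for a black-box function. The transition is sharp. On one side of it, no trajectory reaches any local minimizer. On the other, all local minimizers are attracting.

\subsection{Relaxation and gradient flows}

Let $f:\Rr^d\to\Rr$ be continuous with polynomial growth, and let $Z$ be a standard Gaussian vector. For $\mu\in\Rr^d$ and an invertible $d\times d$ matrix $A$, set
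\[
F(\mu,A)=E_Z\, f(\mu+AZ),\qquad H=D^2_\mu F,\qquad \Sigma=AA^T.
\]
The heat equation $\partial F/\partial\Sigma=H/2$ shows that the Euclidean gradient flow of $F$ is
\begin{equation}\label{gf}
\dot\mu=-\nabla_\mu F,\qquad \dot A=-\nabla_AF=-HA.
\end{equation}
We write $\sigma$ for the operator norm of $A$. For $d=1$ and $A=\sigma$, \eqref{gf} is the flow of Gomes and Gomes \cite{GG}. We measure the distance to a point $\bar x$ by
\[
W=\big(E_Z|\mu+AZ-\bar x|^2\big)^{1/2}=\big(|\mu-\bar x|^2+\operatorname{tr}\Sigma\big)^{1/2},
\]
and say that a trajectory converges to $\bar x$ if $W\to0$.

For a continuous coercive $f$, we have $\inf F=\min f$ \cite[Proposition 2.4]{GG}, which is the reason to use \eqref{gf}. A lack of differentiability is not in itself an obstacle. For example, if $f(x)=|x|$, then $\frac{d}{dt}W^2=-2F\leq-cW$. The question is what happens when $f$ is irregular at every scale.

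\subsection{The smoothness threshold}

We take $f=V+X$, where $V$ is a smooth trend and $X$ is a stationary Gaussian field whose spectral density is comparable to $(1+|\xi|)^{-2\nu-d}$. Then $f\in C^j$ for the integers $j<\nu$. The following statements hold almost surely.
\begin{enumerate}
\item If $\nu<2$, no trajectory converges to a local minimizer (Theorem \ref{rough}). The initial condition and the learning rates may be chosen with full knowledge of $f$. This range includes Brownian motion and also the continuously differentiable Mat\'ern-$3/2$ fields.
\item If $\nu\geq2$, every local minimizer attracts all nearby trajectories exponentially fast (Theorem \ref{smooth}).
\item If $d=1$ and $V$ grows at least linearly, every trajectory has a limit, and $\sigma\to0$ along all but countably many (Theorem \ref{oned}). So, for $\nu<2$, the Gaussian does collapse, but onto a point that is not a local minimizer.
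\end{enumerate}
For $\nu<2$, we also show that the geometric convergence of the algorithm in \cite[Theorem 5.1]{GG} has probability zero (Proposition \ref{algo}).

\subsection{Prior work}

Gomes and Gomes prove that their flow converges for strictly convex $C^2$ objectives and that non-degenerate minima of $C^4$ objectives are attracting \cite[Section 2]{GG}. Their non-smooth examples are numerical. Related flows underlie natural evolution strategies \cite{NES}, and local convergence of isotropic rank-based versions at non-degenerate $C^2$ minima is proved in \cite{AAH}. For methods that reduce the smoothing gradually, convergence to the minimizer is obtained in \cite{HLS} and \cite{YPSQ} under local strong convexity hypotheses.

For irregular objectives, the available guarantees concern stationarity \cite{ENW}. Andrieu, Chopin, Fincato, and Gerber \cite{ACFG} use prescribed smoothing schedules and prove that the smoothed gradient tends to zero, even for discontinuous objectives. This identifies limit points as candidates for local minima. We know of no earlier result that decides, for a class of rough objectives, whether the relaxed flow reaches an actual one.

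The shape of a Brownian path near its extremum is classical \cite{Den}. M\"onch \cite{Mon} recently constructed the tangent law at the maximum of fractional Brownian motion for $d=1$ and Hurst index below $1/2$. Like him, we decompose according to the location of the extremum on a finite grid. His argument uses correlation inequalities specific to that range. Ours gives no limit law, but it covers all $d$ and $\nu<2$ and gives exponential bounds across scales. Cheng and Ginos \cite{CG} find a transition at $\nu=2$ for the heights of discrete local maxima. There, $\nu=2$ belongs to the rough side, whereas for the flow it belongs to the smooth side.

Our counting argument follows the scheme of Kesten's pattern theorem \cite{Kes}; see also \cite{HK}. Spreading a shift over many scales to make it cheap is an idea from two-dimensional statistical mechanics \cite{MS}. Finally, Calvin \cite{Cal} excluded exponential rates for the global minimization of a Brownian path. Proposition \ref{algo} is a statement of that kind for local minimizers.

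\subsection{Proof outline}

A narrow well at the top of a concave bump cannot be reached: above the bump the Gaussian expands, and from the side it would have to climb (Section \ref{descent}). For $\nu<2$, we show that this shape surrounds each local minimizer at many scales (Section \ref{nonconv}). Adding a nonnegative function that vanishes at the minimizer does not move the minimizer, so we can insert the shape at a bounded cost per scale.

For $\nu=2$, the same insertions have a different effect. A parabola is now scale invariant, so $n$ small insertions add up to a parabola at a total cost $O(n^{-1/2})$. As a result, $f$ grows faster than any parabola at its minimizers, and this growth dominates the fluctuations (Section \ref{conv}).

\section{Mathematical properties of the objective and of descent curves}
\label{descent}

Here, we state our assumptions, isolate the two properties of \eqref{gf} that the negative result uses, and construct the barrier.

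\subsection{Assumptions and elementary properties}

We write $\jap=1+|\xi|$ and assume the following throughout.

\begin{hyp}\label{hyp}
We have $f=V+X$. The function $V\in C^3(\Rr^d)$ is deterministic, and $|V|+|\nabla V|\leq C(1+|x|)^{m-1}$ for some integer $m\geq3$. The field $X$ is centered and Gaussian, with
\[
E[X(x)X(y)]=\int e^{i(x-y)\cdot\xi}s(\xi)\,d\xi,\qquad
C^{-1}\jap^{-2\nu-d}\leq s(\xi)\leq C\jap^{-2\nu-d},\quad \nu>0.
\]
\end{hyp}

We use the norm
\[
\|u\|=\sup_z \frac{|u(z)|}{(1+|z|)^m}.
\]
By Kolmogorov's criterion, $X\in C^j$ for the integers $j<\nu$. By stationarity and (G1) below, $X$ and these derivatives grow at most logarithmically, and $P(\|f\|>\lambda)\leq Ce^{-c\lambda^2}$. In particular, $x\mapsto f(x+\cdot)$ is continuous for $\|\cdot\|$. The letters $c,C$ denote positive constants that never depend on the scale parameters $k,n,N$.

\begin{remark}
The almost sure results on flows also hold when $X$ is fractional Brownian motion of index $\nu\in(0,1)$. Indeed, split its spectral density $|\xi|^{-2\nu-d}$ into $\min(1,|\xi|^{-2\nu-d})$ and a compactly supported remainder. Up to an additive constant, the first part gives a field as in Assumption \ref{hyp}. The second gives an independent smooth field with stationary gradient, which we condition on and absorb into $V$.
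\end{remark}

\subsection{Descent curves}

A \emph{major axis} is a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$.

\begin{defi}
A \emph{descent curve} is a continuous curve $(\mu(t),A(t))$, $0\leq t<T\leq\infty$, with $A(t)$ invertible, such that
\begin{itemize}
\item[(D1)] $F$ is nonincreasing along the curve;
\item[(D2)] $\sigma$ is nondecreasing on every time interval on which $v^THv<0$ for all major axes $v$.
\end{itemize}
\end{defi}

\begin{pro}\label{examples}
Let $\alpha_1(t),\alpha_2(t)\geq0$ be arbitrary. A locally absolutely continuous curve with $A(t)$ invertible is a descent curve in each of the following cases:
\begin{enumerate}
\item $\dot\mu=-\alpha_1\nabla_\mu F$ and $\dot A=-\alpha_2HA$, or the corresponding gradient flow over diagonal or scalar matrices $A$;
\item $\dot\mu=-\alpha_1\Sigma\nabla_\mu F$ and $\dot\Sigma=-\alpha_2\Sigma H\Sigma$ (natural gradient);
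\item $A=\sigma\,\mathrm{Id}$, $\sigma$ decreases, and $\mu(t)$ is a local minimizer of $F(\cdot,A(t))$ (Gaussian continuation).
\end{enumerate}
\end{pro}

\begin{proof}
In each case, (D1) follows from $\dot F=\nabla_\mu F\cdot\dot\mu+\frac12\operatorname{tr}(H\dot\Sigma)$. If $v$ is a major axis at time $t$, then $\sigma^2-v^T\Sigma v\geq0$ at all times, with equality at $t$. Hence, $\frac d{dt}\sigma^2=v^T\dot\Sigma v$ for almost every $t$. This equals $-2\alpha_2\sigma^2v^THv$ in (1) and $-\alpha_2\sigma^4v^THv$ in (2), which gives (D2). For diagonal $A$, use a coordinate vector $v$. For scalar $A$, all unit vectors are major axes, and $\dot\sigma$ is a nonnegative multiple of $-\operatorname{tr}H$. In (3), $H$ is positive semidefinite, so (D2) is vacuous.
\end{proof}

\subsection{A barrier}

\begin{pro}\label{barrier}
There are $\delta,\kappa>0$ and $\phi\in C_c^\infty(\Rr^d)$, with $\phi\geq0$ and $\phi(0)=0$, that have the following property. Suppose that, for some $\bar x$ and some $b,r>0$, the function $u(z)=b\,(f(\bar x+rz)-f(\bar x))$ satisfies $\|u-\phi\|\leq\kappa$. Then no descent curve goes from $W\geq2r$ to $W\leq\delta r/2$.
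\end{pro}

\begin{proof}
Conditions (D1) and (D2) are invariant under these rescalings. So we may assume that $\bar x=0$, $r=1$, and $f=u$. Let $Y=\mu+AZ$. For a major axis $v$, the unit vector $w=A^Tv/\sigma$ satisfies $Aw=\sigma v$ and $v\cdot Y=v\cdot\mu+\sigma\, w\cdot Z$. Differentiating the density of $Z$ in the direction $w$ gives the first of the relations
\begin{equation}\label{axis}
v^THv=\sigma^{-2}E_Z\big[((w\cdot Z)^2-1)f(Y)\big],\qquad P(|Y|<\eta)\leq\eta/\sigma.
\end{equation}
The second holds because $v\cdot Y$ has variance $\sigma^2$.

Fix $\psi\in C_c^\infty$ with $0\leq\psi\leq4$ and $\psi(z)=4-|z|^2$ for $|z|\leq3/2$. Since $|AZ|\leq\sigma|Z|$, we can choose $\delta\leq d^{-1/2}$ such that, for $|\mu|\leq1$ and $\sigma\leq\delta$,
\[
E_ZD^2\psi(Y)\leq-\mathrm{Id},\qquad |E_Z\psi(Y)-\psi(\mu)|+4P(|AZ|\geq\tfrac14)\leq\tfrac18.
\]
For $\eta\leq1/4$, take a smooth $\phi$ with $0\leq\phi\leq\psi$, $\phi(0)=0$, and $\phi=\psi$ on $|z|\geq\eta$. Apply \eqref{axis} to $u-\psi$ and use the Cauchy--Schwarz inequality. If $\eta$ and $\kappa$ are small, we obtain
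\begin{equation}\label{top}
v^THv\leq-1+C\delta^{-2}\big(\kappa+\sqrt{\eta/\delta}\big)<0\qquad\text{for }|\mu|\leq1,\ \tfrac\delta2\leq\sigma\leq\delta.
\end{equation}
Moreover, $|F-\psi(\mu)|\leq\frac18+C\kappa\leq\frac14$ for $\frac12\leq|\mu|\leq1$ and $\sigma\leq\delta$. Thus, for $\sigma\leq\delta$,
\begin{equation}\label{side}
F\leq\tfrac{13}4\ \text{ if }|\mu|=1,\qquad F\geq\tfrac72\ \text{ if }|\mu|=\tfrac12.
\end{equation}

Let $Q=\{|\mu|<1,\ \sigma<\delta\}$, on which $W<2$. Suppose that a descent curve starts outside $Q$ and has $W(t_1)\leq\delta/2$. Let $t_0<t_1$ be the last time before $t_1$ at which it is outside $Q$. If $\sigma(t_0)=\delta$, then \eqref{top} and (D2) give $\sigma\geq\delta$ just after $t_0$, a contradiction. Otherwise, $|\mu(t_0)|=1$. Then $|\mu|=1/2$ at some time in $(t_0,t_1]$, and \eqref{side} contradicts (D1).
\end{proof}

\section{Gaussian estimates}
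\label{gauss}

This section collects the estimates used on both sides of the threshold.

\subsection{Standard facts}

The map $X(x)\mapsto e^{ix\cdot\xi}\sqrt{s(\xi)}$ extends to an isometry from the closed linear span of $X$ into $L^2(\Rr^d)$. We call the image of a random variable its \emph{amplitude}. For $h(x)=\int e^{ix\cdot\xi}\hat h(\xi)d\xi$ in $C_c^\infty$, let $I(h)$ be the variable with amplitude $\overline{\hat h}/\sqrt s$, and set $\|h\|_\Hh=\|I(h)\|_2$. Then $E[X(x)I(h)]=h(x)$. We regard events as sets of paths $f$.

\smallskip\noindent
(G1) \emph{Dudley and Borell--TIS inequalities} \cite{AT}. A bounded, separable, centered Gaussian process $G$ with variances at most $v$ satisfies $P(\sup G>E\sup G+\lambda)\leq e^{-\lambda^2/(2v)}$. Suppose that a centered Gaussian field on a fixed bounded subset of a Euclidean space satisfies
\begin{equation}\label{reg}
\|G(a)\|_2\leq C,\qquad \|G(a)-G(a')\|_2\leq C|a-a'|^\gamma,\quad\gamma>0.
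\end{equation}
Then it has a continuous version, $E\sup|G|\leq C$, and $P(\sup|G|>\lambda)\leq Ce^{-c\lambda^2}$.

\smallskip\noindent
(G2) \emph{Cameron--Martin formula} \cite{Bog}. For every event $\mathcal E$,
\[
P(\mathcal E+h)=E\big[1_{\mathcal E}\exp\big(-I(h)-\tfrac12\|h\|_\Hh^2\big)\big].
\]

\noindent
(G3) \emph{Uniqueness} \cite[Lemma 2.6]{KP}. A continuous Gaussian process on a compact set, whose increments between distinct points have positive variance, almost surely has a unique minimizer.

\smallskip
For a closed ball $B$, we denote the minimizer of $f$ on $B$ by $x_B$, and the concentric ball of half the radius by $B'$. We use two consequences of (G3). First, almost surely every local minimizer equals $x_B$, with $x_B\in B'$, for some ball $B$ with rational center and radius. Second, the minimizers of $f$ on increasing finite sets with dense union in $B$ are almost surely unique and converge to $x_B$.

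\subsection{Fields attached to a scale}

Given $\phi\in C_c^\infty$ and an integer $k\geq0$, set
\[
h_{k,y}(x)=2^{-k\nu}\phi(2^k(x-y)).
\]
We also need the second difference and the trapezoidal remainder,
\begin{align*}
\Delta X(y,w)&=X(y+w)+X(y-w)-2X(y),\\
RX(y,w)&=w\cdot(\nabla X(y+w)+\nabla X(y))-2(X(y+w)-X(y)).
\end{align*}
For $|a|\leq2$, $|z|\leq1$, and $y=x+2^{-k}a$, define
\begin{align*}
G^1_{k,x}(a)&=I(h_{k,y}),\\
G^2_{k,x}(a,z)&=2^{k\nu}\Delta X(y,2^{-k}z)&&\text{if }\nu<2,\\
G^3_{k,x}(a,z)&=4^kRX(y,2^{-k}z)&&\text{if }\nu=2.
\end{align*}
Let $\beta=\min(\nu,2-\nu)$ if $\nu<2$, and $\beta=1$ otherwise.

\begin{lem}\label{scale}
These fields satisfy \eqref{reg} with $\gamma=\beta/2$, uniformly in $k$ and $x$. Moreover, let $S$ be a finite set of scales, and for $k\in S$ let $\pm Y_k$ be any value of one of these fields at scale $k$. Then $\operatorname{Var}\sum_{k\in S}Y_k\leq C|S|$.
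\end{lem}

\begin{proof}
Let $\zeta=2^{-k}\xi$ and $t=2^{-k}\jap$, so that $t-1\leq|\zeta|\leq t$. Up to a bounded factor independent of $(a,z)$, the amplitude $g$ is $\jap^{-d/2}e^{ia\cdot\zeta}$ multiplied, respectively, by
\[
t^{\nu+d}\,\overline{\hat\phi(\zeta)},\qquad t^{-\nu}(\cos(z\cdot\zeta)-1),\qquad t^{-2}p(z\cdot\zeta).
\]
Here, $p(\tau)=i\tau(e^{i\tau}+1)-2(e^{i\tau}-1)$ satisfies $|p|\leq C\min(|\tau|^3,|\tau|)$ and $|p'|\leq C\min(\tau^2,|\tau|)$. Set $\theta_k=\min(t,1/t)^\beta$. In all three cases,
\[
|g|\leq C\jap^{-d/2}\theta_k,\qquad |\nabla_{a,z}g|\leq C(1+t)\jap^{-d/2}\theta_k.
\]
Thus, the amplitudes at two parameters a distance $\rho$ apart differ by at most
\[
C\jap^{-d/2}\theta_k\min(1,(1+t)\rho)\leq C\rho^{\beta/2}\jap^{-d/2}\theta_k^{1/2}.
\]
The first claim follows because $\int\jap^{-d}\theta_k\,d\xi\leq C\int_0^\infty\min(t,1/t)^\beta\,\frac{dt}t\leq C$. For the second, note that $\sum_{k\geq0}\theta_k\leq C$ for every $\xi$. Hence, $(\sum_{k\in S}\theta_k)^2\leq C\sum_{k\in S}\theta_k$, and we integrate as before.
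\end{proof}

\section{Non-convergence}
\label{nonconv}

In this section, $\nu<2$. By Proposition \ref{examples}, the next theorem applies in particular to \eqref{gf}.

\begin{teo}\label{rough}
Suppose Assumption \ref{hyp} holds with $\nu<2$, and let $0<\epsilon\leq1$.
\begin{enumerate}
\item Almost surely, for every local minimizer $\bar x$ of $f$ there is $\rho_0>0$ such that every descent curve satisfies
\[
W(t)\geq\min\{W(0),\rho_0\}^{1+\epsilon}\qquad\text{for all }t.
\]
In particular, no descent curve converges to a local minimizer, even along a sequence of times.
\item For every ball $B$ there are $c,C>0$ such that, for $0<\rho<1$, the following holds outside an event of probability at most $C\rho^c$. If $\bar x=x_B$ lies in $B'$, no descent curve goes from $W\geq\rho$ to $W\leq\rho^{1+\epsilon}$.
\end{enumerate}
\end{teo}

We prove the theorem in Section \ref{roughproof}, after studying the blow-ups
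\[
u_{k,x}(z)=2^{k\nu}\big(f(x+2^{-k}z)-f(x)\big).
\]
Let $J$ be the set of integers in $[N,(1+\epsilon)N]$.

\subsection{Good scales}

The minimizer is selected by the field, so the field need not have its typical size there. We show that it does at most scales. Fix $\phi\in C_c^\infty$, and let $\omega_k(x)$ be the supremum of $|G^1_{k,x}|$ and $|G^2_{k,x}|$ over $|a|,|z|\leq1$. We call $k$ \emph{good at $x$} if $\|u_{k,x}\|+\omega_k(x)<M$.

\begin{lem}\label{good}
Given $B$, $\phi$, and $\epsilon$, we can choose $M$ so that, outside an event of probability at most $Ce^{-N}$, the following holds. If $x_B\in B'$, at least $\epsilon N/2$ scales in $J$ are good at $x_B$.
\end{lem}

\begin{proof}
Cover $B$ by $C2^{2dN}$ balls of radius $2^{-2N}$. If $x$ lies in the ball with center $y$ and $k\leq2N$, then $\omega_k(x)\leq\tilde\omega_k(y)$, where $\tilde\omega_k$ is defined with $|a|\leq2$. The sum $\sum_{k\leq2N}\tilde\omega_k(y)$ is the supremum of a centered Gaussian process, indexed by a choice of sign, field, and parameter at each scale. By Lemma \ref{scale} and (G1), the mean of this supremum and the variances of the process are at most $CN$. So (G1) and a union bound give, outside an event of probability $Ce^{-N}$,
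\begin{equation}\label{sumom}
\sup_{x\in B}\sum_{k=0}^{2N}\omega_k(x)\leq CN,\qquad \|f\|\leq N.
\end{equation}

Fix $k_0\geq0$ with $2^{-k_0}$ less than the radius of $B'$. We may assume $N\geq k_0$. Let $x=x_B\in B'$. For $j\geq k_0$ and $|w|\leq2^{-j}$, minimality gives
\[
0\leq f(x+w)-f(x)\leq\Delta f(x,w)\leq2^{-j\nu}(\omega_j(x)+C).
\]
To bound $u_{k,x}(z)$ for $k\geq k_0$, we use this with $j=k$ when $|z|\leq1$, and with $k_0\leq j<k$ when $2^{k-j-1}<|z|\leq2^{k-j}$. For $|z|>2^{k-k_0}$, we have $|u_{k,x}(z)|\leq C2^{k(\nu-m)}\|f\|\,|z|^m$. Since $m-\nu>1$, we obtain
\[
\|u_{k,x}\|\leq C\Big(1+2^{-k}\|f\|+\sum_{j\leq k}2^{j-k}\omega_j(x)\Big).
\]
With \eqref{sumom}, this gives $\sum_{k\in J}(\|u_{k,x}\|+\omega_k(x))\leq C_1N$. Since $|J|\geq\epsilon N$, it suffices to take $M=2C_1/\epsilon$.
\end{proof}

\subsection{Patterns at the minimizer}

Next, we show that every shape compatible with minimality occurs.

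\begin{pro}\label{pattern}
Let $\phi\in C_c^\infty$ satisfy $\phi\geq0$ and $\phi(0)=0$. Given $B$, $\epsilon$, and $\kappa>0$, there are $K,c,C>0$ such that
\[
P\big(x_B\in B'\text{ and }\|K^{-1}u_{k,x_B}-\phi\|>\kappa\text{ for all }k\in J\big)\leq Ce^{-cN}.
\]
\end{pro}

\begin{proof}
Take $M$ from Lemma \ref{good} and set $K=3M/\kappa$. Adding $Kh_{j,y}$ to $f$ adds $K2^{(k-j)\nu}\phi(2^{j-k}\cdot)$ to $u_{k,y}$. Since $\phi(z)\leq C\min(1,|z|^2)$, the norm of this term is at most $CK2^{-\beta|j-k|}$. Choose an integer $L$ with
\begin{equation}\label{space}
CK\sum_{i\neq0}2^{-\beta L|i|}\leq M.
\end{equation}

Let $D\subset B$ be finite. For $y\in D$, let $\mathcal C_y$ be the event that $y$ is the unique minimizer of $f$ on $D$. Let $\mathcal E_y\subset\mathcal C_y$ be the event that, in addition,
\begin{equation}\label{bad}
\|u_{k,y}-K\phi\|>3M\text{ for all }k\in J,\text{ and at least }\epsilon N/2\text{ scales in }J\text{ are good at }y.
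\end{equation}
Let $J_1,\dots,J_L$ be the residue classes of $J$ modulo $L$. For $S\subset J_l$, let $\mathcal E_{y,S}\subset\mathcal E_y$ be the event that every scale in $S$ is good at $y$, and set $g_S=K\sum_{j\in S}h_{j,y}$. We make three observations about the translates $\mathcal E_{y,S}+g_S$, for fixed $y$ and $l$.

First, they lie in $\mathcal C_y$, because $g_S\geq0$ and $g_S(y)=0$.

Second, they are disjoint. Indeed, by \eqref{space}, a path in $\mathcal E_{y,S}+g_S$ satisfies $\|u_{k,y}-K\phi\|<2M$ for $k\in S$, and $\|u_{k,y}-K\phi\|>2M$ for $k\in J_l\setminus S$. So the path determines $S$.

Third, $I(g_S)\leq KM|S|$ on $\mathcal E_{y,S}$, and $\|g_S\|_\Hh^2\leq CK^2|S|$ by Lemma \ref{scale}. Thus, (G2) gives $P(\mathcal E_{y,S}+g_S)\geq q^{|S|}P(\mathcal E_{y,S})$, with $q=e^{-KM-CK^2}$.

Let $n_l$ be the number of scales in $J_l$ that are good at $y$. The three observations yield
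\[
P(\mathcal C_y)\geq\sum_{S\subset J_l}q^{|S|}P(\mathcal E_{y,S})=E\big[1_{\mathcal E_y}(1+q)^{n_l}\big].
\]
On $\mathcal E_y$, some $n_l$ is at least $\epsilon N/(2L)$. Summing over $l$ and $y$, we get
\[
P\Big(\bigcup_{y\in D}\mathcal E_y\Big)\leq L(1+q)^{-\epsilon N/(2L)}.
\]
This bound does not depend on $D$, and the set of points $y$ that satisfy \eqref{bad} is open. We let $D$ increase to a dense set. By (G3) and Fatou's lemma, the same bound holds for the probability that $x_B$ satisfies \eqref{bad}. Lemma \ref{good} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{rough}}
\label{roughproof}

\begin{proof}
Apply Proposition \ref{pattern} with $\phi$ and $\kappa$ from Proposition \ref{barrier} and with $\epsilon/2$ in place of $\epsilon$. Outside an event $\mathcal B_N$ of probability at most $Ce^{-cN}$, if $x_B\in B'$, there is $k\in[N,(1+\epsilon/2)N]$ such that no descent curve goes from $W\geq2^{1-k}$ to $W\leq\delta2^{-k-1}$. If $2^{1-N}\leq\rho<2^{2-N}$ and $N$ is large, then
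\[
2^{1-k}\leq\rho,\qquad \delta2^{-k-1}\geq\tfrac\delta2(\rho/4)^{1+\epsilon/2}\geq\rho^{1+\epsilon}.
\]
This proves (2). By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal B_N$ occur, so the conclusion of (2) holds for all $\rho$ up to some $\rho_0>0$. We take $\rho=\min\{W(0),\rho_0\}$ and let $B$ range over the rational balls to obtain (1).
\end{proof}

Although $\inf F=\min f$, the flow therefore leaves a gap in the value as well.

\begin{cor}
Suppose also that $\liminf_{|x|\to\infty}V(x)/|x|>0$. Almost surely, for every $\rho>0$, the infimum of $F$ over all descent curves with $\sigma(0)\geq\rho$ is strictly larger than $\min f$.
\end{cor}

\begin{proof}
The function $f$ is coercive and has a unique global minimizer $\bar x$. If $F(\mu_n,A_n)\to\min f$, then $\mu_n+A_nZ\to\bar x$ in probability. These vectors are Gaussian, so $W\to0$, which Theorem \ref{rough} excludes.
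\end{proof}

\section{Convergence}
\label{conv}

Now let $\nu\geq2$. Then $f\in C^1$, so $F$ is $C^1$ and \eqref{gf} makes sense for singular $A$ as well, with $\nabla_\mu F=E_Z\nabla f(\mu+AZ)$ and $\nabla_AF=E_Z[\nabla f(\mu+AZ)Z^T]$.

\begin{teo}\label{smooth}
Suppose Assumption \ref{hyp} holds with $\nu\geq2$. Almost surely, for every local minimizer $\bar x$ there are $\lambda,\rho_0>0$ such that every solution of \eqref{gf} with $W(0)\leq\rho_0$ exists for all $t\geq0$ and satisfies $W(t)\leq W(0)e^{-\lambda t}$. If $\nu=2$, then $W(t)$ decays faster than any exponential.
\end{teo}

The difficulty is the case $\nu=2$, where there is no Hessian with which to linearize. We give the proof in Section \ref{smoothproof}.

\subsection{Repulsion}

The following estimate says that a parabola that is cheap to add is likely to lie already under the graph of $f$.

\begin{lem}\label{repulsion}
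Let $h\in C_c^\infty$ satisfy $h\geq0$ and $h(w)=|w|^2$ for $|w|\leq r$. Let $K,\Lambda>0$. The probability that $I(h(\cdot-x_B))<\Lambda$ and
\[
f(x)-f(x_B)<K|x-x_B|^2\quad\text{for some }x\in B\text{ with }|x-x_B|<r
\]
is at most $K(\|h\|_\Hh+\Lambda)$.
\end{lem}

\begin{proof}
The conditions are open. By (G3) and Fatou's lemma, we may thus replace $B$ with a finite set $D$. Fix $y\in D$ and let $b=\|h\|_\Hh$. Write
\[
f=f^\perp+\zeta\, h(\cdot-y)/b,
\]
where $\zeta=I(h(\cdot-y))/b$ is standard normal and independent of $f^\perp$. Given $f^\perp$, the point $y$ minimizes $f$ on $D$ exactly when $\zeta\geq\tau$, for some $\tau\in[-\infty,\infty]$, because $h\geq0$ and $h(0)=0$.

Suppose that $y$ is the minimizer and that the event in the statement occurs. Lowering $\zeta$ by $Kb$ subtracts $Kh(\cdot-y)$ from $f$, after which $y$ is no longer a minimizer. Hence,
\[
\tau\leq\zeta<\min(\tau+Kb,\Lambda/b).
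\]
The normal density at $t$ is at most $(1+\max(t,0))P(\zeta\geq t)$. So the interval above has conditional probability at most $Kb(1+\Lambda/b)P(\zeta\geq\tau\mid f^\perp)$. We take expectations and sum over $y$.
\end{proof}

\subsection{Estimates at critical points}

\begin{lem}\label{crit}
Let $\nu=2$ and $\phi\in C_c^\infty$. Almost surely, for all large $n$, every critical point $x\in B$ of $f$ satisfies
\[
\Big|\sum_{k=1}^nI(h_{k,x})\Big|<\sqrt n\log n,\qquad \sup_{|w|\leq2^{-n}}|RX(x,w)|<4^{-n}\log n.
\]
\end{lem}

\begin{proof}
Let $D_n\subset B$ be a $2^{-n}$-net with at most $C2^{dn}$ points. The bound on $s$ gives
\[
E|\nabla X(y+w)-\nabla X(y)|^2\leq C|w|^2\log(2+1/|w|).
\]
Hence, the components of $2^nn^{-1/2}(\nabla X(y+2^{-n}a)-\nabla X(y))$, $|a|\leq1$, satisfy \eqref{reg}. We use (G1) with $\lambda=C\sqrt n$, a union bound, and the Borel--Cantelli lemma. Almost surely, for large $n$, each $y\in D_n$ within distance $2^{-n}$ of a critical point satisfies
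\begin{equation}\label{near}
|\nabla f(y)|\leq Cn2^{-n}.
\end{equation}
The covariance of $\nabla X(y)$ is a fixed invertible matrix. So \eqref{near} has probability at most $Cn^d2^{-dn}$ for each $y$.

Let $G$ be either $G^3_{n,y}$ or the field $n^{-1/2}\sum_{k=1}^nG^1_{k,y}(2^{k-n}a)$. Both satisfy \eqref{reg}, by Lemma \ref{scale} and because $\sum_{k\leq n}2^{(k-n)/2}\leq C$. Orthogonal projection gives $G=G^\perp+b\cdot\nabla X(y)$. Here, $b$ is a uniformly bounded deterministic function of the parameter, and $G^\perp$ satisfies \eqref{reg} and is independent of $\nabla X(y)$. On \eqref{near}, $|\nabla X(y)|\leq C$. Therefore, the probability that some $y\in D_n$ satisfies both \eqref{near} and $\sup|G|\geq\log n$ is at most $Cn^de^{-c\log^2n}$. This is summable in $n$.
\end{proof}

\begin{pro}\label{secant}
Almost surely, at every local minimizer $\bar x$,
\[
\liminf_{w\to0}\frac{w\cdot\nabla f(\bar x+w)}{|w|^2}
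\]
is positive if $\nu>2$ and is infinite if $\nu=2$.
\end{pro}

\begin{proof}
We may fix $B$ and suppose that $\bar x=x_B\in B'$. If $\nu>2$, fix $h$ in Lemma \ref{repulsion}, and let $K\to0$ and then $\Lambda\to\infty$. Almost surely, $f$ grows at least quadratically at $\bar x$. Since $f\in C^2$, its Hessian there is positive definite.

Let $\nu=2$. Choose $\phi\in C_c^\infty$ with $\phi\geq0$ and $\phi(z)=|z|^2$ for $|z|\leq1$, and set
\[
h=\frac1n\sum_{k=1}^nh_{k,0}.
\]
Then $h(w)=|w|^2$ for $|w|\leq2^{-n}$, and $\|h\|_\Hh\leq Cn^{-1/2}$ by Lemma \ref{scale}. Apply Lemma \ref{repulsion} with $K=n^{1/4}$ and $\Lambda=n^{-1/2}\log n$. The resulting bound, $Cn^{-1/4}\log n$, is summable over powers of two. By Lemma \ref{crit}, $I(h(\cdot-\bar x))<\Lambda$ for large $n$. Thus, almost surely, for every large power of two $n$,
\[
f(\bar x+w)-f(\bar x)\geq n^{1/4}|w|^2\qquad\text{for }|w|<2^{-n}.
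\]
Now let $2^{-k-1}\leq|w|<2^{-k}$ with $k$ large, and choose such an $n$ with $n\leq k<2n$. We have $\nabla f(\bar x)=0$ and $|RV(\bar x,w)|\leq C|w|^3$. The second bound in Lemma \ref{crit} then gives
\begin{align*}
w\cdot\nabla f(\bar x+w)&=2\big(f(\bar x+w)-f(\bar x)\big)+Rf(\bar x,w)\\
&\geq\big(2(k/2)^{1/4}-4\log k-C\big)|w|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{smooth}}
\label{smoothproof}

\begin{proof}
Let $2\lambda>0$ be smaller than the limit in Proposition \ref{secant}. The growth of $\nabla f$ gives a random constant $C_\lambda$ such that
\[
w\cdot\nabla f(\bar x+w)\geq2\lambda|w|^2-C_\lambda|w|^m\qquad\text{for all }w\in\Rr^d.
\]
Let $Y=\mu+AZ$. Since $Y$ is Gaussian, $E_Z|Y-\bar x|^m\leq CW^m$. Along \eqref{gf},
\[
\frac d{dt}W^2=-2E_Z\big[(Y-\bar x)\cdot\nabla f(Y)\big]\leq-4\lambda W^2+CC_\lambda W^m.
\]
Because $m\geq3$, the right-hand side is at most $-2\lambda W^2$ once $W$ is small. Such solutions remain bounded, so they are global, and they decay as claimed. If $\nu=2$, every $\lambda$ is admissible after some time, since $W\to0$.
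\end{proof}

\section{The one-dimensional flow and the algorithm}

We now return to the setting of \cite{GG}.

\subsection{Limits of the flow}

\begin{teo}\label{oned}
Let $d=1$, $A=\sigma>0$, and $\liminf_{|x|\to\infty}V(x)/|x|>0$. Almost surely, every maximal trajectory of \eqref{gf} has a limit $(\mu_\infty,\sigma_\infty)$, and $\sigma_\infty=0$ for all but countably many trajectories. When $\sigma_\infty=0$, the point $\mu_\infty$ is a local minimizer of $f$ if $\nu>2$, and it is not one if $\nu<2$.
\end{teo}

\begin{proof}
We use two forms of Bulinskaya's lemma \cite[Chapters 1 and 6]{AW}, for $C^1$ random maps with locally bounded one-point densities. Almost surely, such a map from a planar domain to $\Rr^3$ has no zeros, and such a map from $\Rr$ to $\Rr$ has no degenerate zeros.

The Gaussian vector $(F_\mu,F_{\mu\mu},F_{\mu\mu\mu})$ is non-degenerate for $\sigma>0$, since the functions $\xi^je^{-\sigma^2\xi^2/2}$, $j=1,2,3$, are linearly independent. So, almost surely, it never vanishes. As $F_\sigma=\sigma F_{\mu\mu}$, a critical point of $F$ with $\sigma>0$ has $F_\mu=F_{\mu\mu}=0$ and Hessian determinant $-\sigma^2F_{\mu\mu\mu}^2<0$. Hence, these critical points are isolated saddles, and each attracts exactly two nonconstant trajectories.

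Trajectories are bounded \cite[Corollary 2.3]{GG}, and $F$ is continuous up to $\sigma=0$. Thus, the limit set $\Omega$ of a trajectory is compact and connected, and $F$ is constant on it. If $p\in\Omega$ has $\sigma>0$, the solution through $p$ stays in $\Omega$, so $p$ is critical. These points are isolated, so $\Omega=\{p\}$. This accounts for countably many trajectories. Otherwise, $\Omega$ is an interval in $\{\sigma=0\}$ on which $f$ is constant. Since $f$ almost surely takes distinct values at distinct rationals, $\Omega$ is a point.

Let $\sigma_\infty=0$. The case $\nu<2$ follows from Theorem \ref{rough}. If $\nu>2$, then
\[
\tfrac d{dt}\log\sigma=-F_{\mu\mu}\to-f''(\mu_\infty),\qquad \dot\mu\to-f'(\mu_\infty).
\]
The first limit shows that the trajectory exists for all time and that $f''(\mu_\infty)\geq0$. The second then gives $f'(\mu_\infty)=0$. By Bulinskaya's lemma, $f''(\mu_\infty)>0$.
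\end{proof}

\subsection{Sampling}

A Monte Carlo scheme does not follow a descent curve exactly, so we treat it separately.

\begin{pro}\label{algo}
Let $\nu<2$ and $d\geq1$. Let each query $x_{j+1}$ be a measurable function of $f(x_1),\dots,f(x_j)$ and of a seed independent of $f$. Almost surely, there is no local minimizer $\bar x$ with $\limsup_j|x_j-\bar x|^{1/j}<1$.
\end{pro}

\begin{proof}
Fix the seed, a ball $B$, and constants $C_1$ and $\Theta<1$. It suffices to show that
\[
\mathcal E=\{x_B\in B',\ |x_j-x_B|\leq C_1\Theta^j\text{ for all }j\}
\]
is a null event. On $\mathcal E$, the shells $2^{-k-1}<|x-x_B|<2^{-k}$, $N\leq k\leq2N$, lie in $B$ for large $N$ and contain at most $C_2N$ queries in total. So at most $N/4$ of them contain more than $4C_2$ queries.

Consider the open cubes of side $\eta$ centered at the points of $\eta\mathbb Z^d$. Choose $\eta$ so small that every translate of $\{1/2<|z|<1\}$ contains more than $4C_2$ of them. Take $\phi\in C_c^\infty$ supported in the cube at the origin, with $\phi(0)=-1$, and apply Lemma \ref{good} with $\epsilon=1$. For $N\leq k\leq2N$ and $y\in\eta2^{-k}\mathbb Z^d$, let $\mathcal E_{k,y}\subset\mathcal E$ be the event that $k$ is good at $x_B$ and that the cube of side $\eta2^{-k}$ at $y$ lies in the $k$th shell and contains no query. Then
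\[
\sum_{k,y}P(\mathcal E_{k,y})\geq\tfrac N4\big(P(\mathcal E)-Ce^{-N}\big).
\]

On $\mathcal E_{k,y}$, we have $f(y)-f(x_B)<2^mM2^{-k\nu}$. So adding $2^mMh_{k,y}$ moves every minimizer on $B$ into that cube. It leaves all queries, and hence their limit, unchanged. The distance from this limit to a new minimizer determines $k$, and the cube that contains the minimizer determines $y$. Thus, the translated events are disjoint. Since $|I(h_{k,y})|<M$ on $\mathcal E_{k,y}$, (G2) gives $\sum_{k,y}P(\mathcal E_{k,y})\leq C$. We conclude by letting $N\to\infty$.
\end{proof}

The algorithm of \cite{GG} draws a bounded number of new points from $N(\mu_j,\sigma_j^2)$ at iteration $j$, and we may count $\mu_j$ as one more query. If $(\mu_j,\sigma_j)\to(\bar x,0)$ geometrically, the queries almost surely converge geometrically to $\bar x$. Therefore, for $\nu<2$, the conclusion of \cite[Theorem 5.1]{GG} fails almost surely, from any start and with any rule for reusing samples.

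\section{Conclusions and future work}

In the Mat\'ern scale, the relaxed flow can reach a local minimizer exactly when $\nu\geq2$. Below this value, the obstruction uses only (D1) and (D2). Tuning the learning rates, adapting the covariance, or passing to the natural gradient does not remove it. Our results do not say that the value reached is poor; they say that it is not a local minimum attained at the limit point.

Some questions are not settled here. We proved that almost every trajectory ends at a local minimizer only for $d=1$ and $\nu>2$. For $\nu=2$, or for $d\geq2$, our positive result is local. Prescribed cooling schedules need not satisfy (D1) or (D2), and rank-based flows need not decrease $F$. Since Proposition \ref{pattern} provides every nonnegative shape, extending Theorem \ref{rough} to such methods would require only a suitable replacement for Proposition \ref{barrier}.

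\end{document}
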